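\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fI}{\mathfrak I}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

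\begin{document}

\title{A counterexample and optimal exponents\\ for deep neural network approximations\\ of abstract Monte Carlo schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to prove that deep artificial neural networks (DNNs) approximate a function without the curse of dimensionality is to let a network imitate a Monte Carlo algorithm. Grohs, Jentzen, and Salimova (arXiv:1908.10828) stated an abstract theorem of this kind, with explicit exponents for the dimension and the accuracy. This article determines what can be concluded in their framework. Suppose that the networks for the single steps of the algorithm may grow like a positive power of the reciprocal accuracy. We show that the theorem is then false: its hypotheses admit functions which require exponentially many parameters. We next consider two repairs and find the optimal exponents for both. If the algorithm is assumed to be stable, polynomial bounds hold, but the optimal accuracy exponent is strictly larger than the stated one. If it also has the moment bounds and local errors of an Euler scheme, the stated exponents are valid and neither can be lowered. The lower bounds are unconditional and hold for rectified DNNs of any depth with arbitrary real weights. They concern the worst case allowed by the abstract hypotheses, and not a particular differential equation. The main example spreads a table over independent samples by an error-correcting code and recovers it by minimizing an empirical risk.
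\end{abstract}

\tableofcontents

\section{Introduction}

Deep artificial neural networks (DNNs) are known to approximate the solutions of many high-dimensional partial differential equations (PDEs) with a number of parameters that is polynomial in the dimension $d$ and in the reciprocal of the accuracy $\eps$ (cf., e.g., \cite{GHJW,HJKN,JSW}). The proofs typically build a network which imitates one realization of a Monte Carlo algorithm. Grohs, Jentzen, and Salimova formulated this argument as an abstract result, \cite[Theorem~2.3]{GJS}, and presented its exponents as bounds for the optimal ones. All our references to \cite{GJS} are to the arXiv version of August 2019. We have not compared it with the journal version.

The purpose of this article is to find the optimal exponents. The algorithms in \cite{GJS} start $M_N$ trajectories at $x\in\R^d$, move each of them by $N$ random steps $Y^m_{n+1}=f_{N,d}(Z^m_n,Y^m_n)$, and apply an output function to the end points. The result is assumed to approximate a target $u_d(x)$ with $L^p$-error $O(d^{\fd_0}N^{-\fn_0})$. The steps are Lipschitz continuous with a fixed constant. Imitating one step with accuracy $\delta$ costs $O(N^{\fn_1}d^{\fd_3}\delta^{-\fe})$ parameters, and assembling the trajectories costs a factor $O(N^{\fn_2})$. Further exponents $\theta,\fd_1,\fd_2,\fd_4,\fd_5,\fd_6$ describe growth in $x$ and $d$.

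We call such a collection of data a \emph{scheme}, and a \emph{rectified scheme} if the networks are the usual rectified DNNs. Definition~\ref{def:scheme} lists all hypotheses, including one condition on architectures which \cite{GJS} uses tacitly. We write $\Cost(d,\eps)$ for the least number of parameters of a network which approximates $u_d$ with error at most $\eps$ in $L^p(\nu_d)$, where $\nu_d$ is the reference measure of the scheme. Throughout the article we fix
\[
\fn_0\in(0,\infty),\qquad \fn_1,\fn_2,\fe,\fd_0,\dots,\fd_6\in[0,\infty),\qquad p,\theta\in[1,\infty),
\]
and we put $\fn=\fn_1+\fn_2+1$, $\rho=\fd_1+\fd_2$, and $\cN(d,\eps)=(d^{\fd_0}/\eps)^{1/\fn_0}$. For $\iota\in\{0,1\}$ let
\begin{equation}\label{eq:exponents}
\begin{split}
\alpha_\iota&=\fe+\frac{\fn+\iota(2\theta+1)\fe}{\fn_0},\\
\beta_\iota&=\frac{\fd_0\fn}{\fn_0}+\fd_3+\fe\max\Big\{\fd_5+\theta\rho+\frac{\iota\theta\fd_0}{\fn_0},\ \fd_4+\fd_6+2\theta\rho+\frac{\iota(2\theta+1)\fd_0}{\fn_0}\Big\}.
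\end{split}
\end{equation}
Theorem~2.3 in \cite{GJS} asserts that every scheme satisfies $\Cost(d,\eps)\le c\,d^{\beta_0}\eps^{-\alpha_0}$. Our first result shows that the true worst case is exponential in the number $\cN(d,\eps)$ of steps.

\begin{theorem}\label{thm:unstable}
Assume $\fe>0$, $\fd_3\ge2$, and $\rho\ge1/2$, and let $L\in(1,\infty)$.
\begin{enumerate}[(i)]
\item For every scheme there exists $c>0$ such that $\Cost(d,\eps)\le c\,d^c\exp(c\,\cN(d,\eps))$ for all $d\in\N$, $\eps\in(0,1]$.
\item There exists $c>0$ such that for every sequence $(\eps_d)_{d\in\N}\subseteq(0,1]$ some rectified scheme satisfies $\Cost(d,\eps_d/64)\ge c\exp(c\,\cN(d,\eps_d))$ for all $d\in\N$.
\item If $\fd_0\ge2\fn_0$, then every sequence of $1$-Lipschitz functions $u_d\colon\R^d\to[0,1]$ is the sequence of targets of a rectified scheme.
\end{enumerate}
In (ii) and (iii) the steps are $L$-Lipschitz and $\nu_d$ is the uniform distribution on $[-1,1]^d$.
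\end{theorem}

For instance, $\fd_0=\fn_0$ and $\eps_d=1$ in (ii) give a cost exponential in $d$ at the fixed accuracy $1/64$. The error in \cite{GJS} lies in Lemma~2.1 there, which bounds $1+a+\dots+a^{n-1}$ by $e^a$. This fails for $a=1$ and $n=3$. By Theorem~\ref{thm:unstable} the hypotheses have to be changed, and not only the proof.

There are two natural changes. We call a scheme \emph{stable}, or \emph{of type $1$}, if its steps have Lipschitz constant $1+O(1/N)$. We call it \emph{of Euler type}, or \emph{of type $0$}, if in addition its moments are bounded uniformly in $N$ and the error of each step network carries a factor $1/N$ (see Definition~\ref{def:types}). The main result of this article is the following.

\begin{theorem}\label{thm:main}
Let $\iota\in\{0,1\}$.
\begin{enumerate}[(i)]
\item For every scheme of type $\iota$ there exists $c>0$ such that $\Cost(d,\eps)\le c\,d^{\beta_\iota}\eps^{-\alpha_\iota}$ for all $d\in\N$, $\eps\in(0,1]$.
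\item Assume $\fd_3\ge2$. Then there exists a rectified scheme of type $\iota$ such that for all $\alpha,\beta\in\R$ it holds that
\[
\sup_{d\in\N,\ \eps\in(0,1]}d^{-\beta}\eps^{\alpha}\Cost(d,\eps)<\infty
\qquad\Longleftrightarrow\qquad \alpha\ge\alpha_\iota\ \text{ and }\ \beta\ge\beta_\iota .
\]
Its trajectories are independent and identically distributed, its output functions are symmetric in the samples, and $\nu_d$ is the uniform distribution on a box, which is $[-1,1]^d$ if $\rho\ge1/2$.
\end{enumerate}
\end{theorem}

A few comments are in order. The condition $\fd_3\ge2$ loses nothing. Indeed, a scheme contains a network with $O(d^{\fd_3})$ parameters which realizes the identity of $\R^d$, and a rectified DNN needs at least $d^2$ parameters for this. Theorem~\ref{thm:main} therefore gives both optimal exponents whenever rectified schemes exist. For the values $(\fn_0,\fn_1,\fn_2)=(1/2,0,2)$ used in \cite[Section~4]{GJS} we obtain $\alpha_0=\fe+6$ and $\alpha_1=(4\theta+3)\fe+6$. Our examples do not contradict the application to Kolmogorov PDEs in that section, since the scheme used there is of Euler type (see Remark~\ref{rem:pde}).

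The upper bounds follow the proof in \cite{GJS} with the Gronwall step corrected. The main work is the lower bound in Theorem~\ref{thm:main}, which has to meet two opposing demands. For the errors of the step networks to accumulate fully, they must push in the same direction. For the factor $N^{\fn_2+1}$ to be necessary, the steps must carry independent information. An average of independent contributions is small, and the hypotheses give each sample an influence of order $1/M_N$ only. We resolve this with an error-correcting code. Each trajectory slowly accumulates one randomly chosen symbol of a codeword, and the output decodes the message by minimizing an empirical risk. A change of one message bit then moves a fixed fraction of all samples.

Let us compare this with earlier work. Upper bounds for DNN approximations of long compositions, in which the product of the Lipschitz constants appears, can be found in Riekert \cite[Corollary~2.7 and Remark~2.8]{Riekert}. The lower bounds in \cite{GIJK} restrict the depth of the networks. Those in \cite{GV} concern the number of samples, and those in \cite{FGZ} concern running times under a complexity hypothesis. We know of no earlier counterexample or lower bound in the framework of \cite{GJS}. Multilevel methods \cite{Giles} might suggest that its exponents can be lowered. Indeed, Jacot \cite{Jacot} simulates an Euler path at essentially the expected cost of one accurate drift evaluation if the cost exponent of the drift exceeds $2$. Theorem~\ref{thm:main} shows that no improvement of the exponents follows from the abstract hypotheses alone. Our tools are classical: bit extraction \cite{BMM,Yar18}, lower bounds through the Vapnik--Chervonenkis (VC) dimension \cite{AB,GJ,Yar17}, and random codes \cite{MS}.

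The examples are constructed for the purpose. The one in Theorem~\ref{thm:main} uses a nonlinear output and many more than $N^{\fn_2}$ samples, as \cite{GJS} permits. We do not claim that the exponents remain optimal for narrower classes, such as sample means or schemes which come from PDEs.

Section~\ref{sec:upper} contains the framework and the upper bounds. Section~\ref{sec:calculus} collects three facts on rectified networks. The lower bounds in Theorems~\ref{thm:unstable} and~\ref{thm:main} are proved in Sections~\ref{sec:unstable} and~\ref{sec:stable}, respectively.

\section{Upper bounds for deep artificial neural network (DNN) approximations}\label{sec:upper}

In this section we recall the hypotheses of \cite[Theorem~2.3]{GJS} and prove item (i) of Theorems~\ref{thm:unstable} and~\ref{thm:main}. Both items follow from the error estimate in Proposition~\ref{prop:error}.

We write $\|\cdot\|$ for Euclidean norms, $|\cdot|_\infty$ for maximum norms, $t_+=\max\{t,0\}$, $\sigma(t)=\min\{t_+,1\}$, and $D=d^\rho$. Constants denoted by $c$ or implied by $O(\cdot)$ never depend on $d$, $N$, $\delta$, or $\eps$.

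\subsection{Monte Carlo schemes}

\begin{definition}[Networks]
A \emph{network class} is a set $\mathbf N$ with functions $\cP\colon\mathbf N\to\N$, $\cD\colon\mathbf N\to\bigcup_{r\ge2}\N^r$, and $\cR\colon\mathbf N\to\bigcup_{k,l\in\N}C(\R^k,\R^l)$. The \emph{rectified} class consists of all tuples $\Phi=((W_i,B_i))_{i=1}^r$ with $W_i\in\R^{l_i\times l_{i-1}}$ and $B_i\in\R^{l_i}$. Here $\cD(\Phi)=(l_0,\dots,l_r)$ and $\cP(\Phi)=\sum_{i=1}^rl_i(l_{i-1}+1)$. The realization $\cR(\Phi)$ is the composition of the maps $x\mapsto W_ix+B_i$, with $t\mapsto t_+$ applied to every coordinate between consecutive maps. We call $r$ the depth, $l_1,\dots,l_{r-1}$ the hidden widths, and their maximum the width.
\end{definition}

\begin{definition}[Schemes]\label{def:scheme}
A \emph{scheme} over a network class consists of a constant $\fC\ge1$, a probability space $(\Omega,\mathcal F,\mathbb P)$, and the following objects, indexed by $d,N,M\in\N$, $\delta\in(0,1]$, $z\in\R^d$:
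\begin{itemize}
\item Borel probability measures $\nu_d$ on $\R^d$ and targets $u_d\in C(\R^d,\R)$;
\item numbers $M_N\in\N$ and random vectors $Z^m_n=Z^{N,d,m}_n$ in $\R^d$, where $0\le n<N$ and $1\le m\le M_N$;
\item steps $f_{N,d}\in C(\R^d\times\R^d,\R^d)$ and outputs $g_{M,d}\in C(\R^{Md},\R)$;
\item networks $\mathbf f^{N,d}_{\delta,z}$ and $\mathbf g^{M,d}_\delta$, with realizations denoted by $\hat f_z\in C(\R^d,\R^d)$ and $\hat g_M\in C(\R^{Md},\R)$;
\item sets $\fN_{d,\delta}$ of networks with realizations in $C(\R^d,\R^d)$, and networks $\fI_d\in\bigcap_\delta\fN_{d,\delta}$.
\end{itemize}
Put $Y^m_0=X^m_0=x$, $Y^m_{n+1}=f_{N,d}(Z^m_n,Y^m_n)$, $X^m_{n+1}=\hat f_{Z^m_n}(X^m_n)$, $Y_N=(Y^m_N)_m$, and $X_N=(X^m_N)_m$. Let $\|\cdot\|_{L^q}$ be the norm of $L^q(\mathbb P\otimes\nu_d)$. We require the following for all indices and arguments.
\begin{enumerate}
\item[(A1)] $\|u_d-g_{M_N,d}(Y_N)\|_{L^p}\le\fC d^{\fd_0}N^{-\fn_0}$.
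\item[(A2)] $\|Z^m_n\|_{L^{2p\theta}}\le\fC d^{\fd_1}$ and $\|x\|_{L^{2p\theta}}\le\fC D$.
\item[(A3)] The map $z\mapsto\hat f_z(x)$ is Borel measurable, and
\begin{align*}
\|f_{N,d}(z,x)-\hat f_z(x)\|&\le\delta\,\fC d^{\fd_4}(D^\theta+\|x\|^\theta),\\
\|\hat f_z(x)\|&\le(1+\fC/N)\|x\|+\fC d^{\fd_2}(d^{\fd_1}+\|z\|).
\end{align*}
\item[(A4)] The map $f_{N,d}(z,\cdot)$ is $\fC$-Lipschitz.
\item[(A5)] For $y,y'\in(\R^d)^M$ it holds that
\begin{align*}
|g_{M,d}(y)-\hat g_M(y)|&\le\frac{\delta\,\fC d^{\fd_5}}M\sum_{m=1}^M(D^\theta+\|y_m\|^\theta),\\
|\hat g_M(y)-\hat g_M(y')|&\le\frac{\fC d^{\fd_6}}M\sum_{m=1}^M(D^\theta+\|y_m\|^\theta+\|y'_m\|^\theta)\|y_m-y'_m\|.
\end{align*}
\item[(A6)] It holds that $\cR(\fI_d)=\mathrm{id}$ and $\cP(\fI_d)\le\fC d^{\fd_3}$. For every $\Phi\in\fN_{d,\delta}$ there exists $\phi_z\in\fN_{d,\delta}$ with $\cR(\phi_z)=\hat f_z\circ\cR(\Phi)$ and $\cP(\phi_z)\le\cP(\Phi)+\fC N^{\fn_1}d^{\fd_3}\delta^{-\fe}$, such that $\cD(\phi_z)$ depends only on $N,d,\delta,\cD(\Phi)$.
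\item[(A7)] For all $\Phi_1,\dots,\Phi_{M_N}\in\fN_{d,\delta}$ with $\cD(\Phi_1)=\dots=\cD(\Phi_{M_N})$ there exists a network $\varphi$ with $\cR(\varphi)=\hat g_{M_N}\circ(\cR(\Phi_1),\dots,\cR(\Phi_{M_N}))$ and
\[
\cP(\varphi)\le\fC N^{\fn_2}\big(N^{\fn_1+1}d^{\fd_3}\delta^{-\fe}+\cP(\Phi_1)\big).
\]
\end{enumerate}
We put $\Cost(d,\eps)=\inf\{\cP(\Psi)\colon\cR(\Psi)\in C(\R^d,\R),\ \|u_d-\cR(\Psi)\|_{L^p(\nu_d)}\le\eps\}$.
\end{definition}

These are the hypotheses of \cite[Theorem~2.3]{GJS}, with one exception. There $\cD(\phi_z)$ is only required not to depend on $z$. The proof in \cite{GJS} needs different trajectories to have equal architectures after several steps, which is what the last clause of (A6) ensures. Our examples satisfy the stronger clause and hence also the original hypotheses.

\begin{definition}[Stability]\label{def:types}
A scheme is \emph{of type $1$} if every $f_{N,d}(z,\cdot)$ is $(1+\fC/N)$-Lipschitz. It is \emph{of type $0$} if, in addition, the first inequality in (A3) holds with its right-hand side divided by $N$, and $\|X^m_n\|_{L^{2p\theta}},\|Y^m_n\|_{L^{2p\theta}}\le\fC D$ for all indices.
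\end{definition}

\subsection{A corrected DNN approximation result}

For $\iota\in\{0,1\}$ and real $N\ge1$ we define
\begin{align*}
\Gamma_\iota(N,d)&=\max\big\{d^{\fd_5}(N^\iota D)^\theta,\ d^{\fd_4+\fd_6}N^\iota(N^\iota D)^{2\theta}\big\},\\
K_\iota(d,\eps)&=\cN(d,\eps)^{\fn}\,d^{\fd_3}\,\big[\Gamma_\iota(\cN(d,\eps),d)/\eps\big]^{\fe}.
\end{align*}
The function $K_\iota$ is the maximum of two monomials in $d$ and $1/\eps$ with nonnegative exponents. Moreover, $K_\iota(d,1)=d^{\beta_\iota}$ and $K_\iota(1,\eps)=\eps^{-\alpha_\iota}$. Hence
\begin{equation}\label{eq:K}
\max\{d^{\beta_\iota},\eps^{-\alpha_\iota}\}\le K_\iota(d,\eps)\le d^{\beta_\iota}\eps^{-\alpha_\iota}.
\end{equation}

\begin{prop}\label{prop:error}
Consider a scheme whose steps $f_{N,d}(z,\cdot)$ are $L_N$-Lipschitz, where $L_N\ge1$. Let $\iota=1$, or let $\iota=0$ and assume that the scheme is of type $0$. Then there exists $c\ge1$ such that for all $N,d\in\N$, $\delta\in(0,1]$ there is a network $\Psi$ with $\cP(\Psi)\le3\fC^2N^{\fn}d^{\fd_3}\delta^{-\fe}$ and
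\begin{equation}\label{eq:error}
\|u_d-\cR(\Psi)\|_{L^p(\nu_d)}\le\fC d^{\fd_0}N^{-\fn_0}+c\,\delta\,(L_N)^N\,\Gamma_\iota(N,d).
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Letting $\delta\to0$ in (A3) shows that $f_{N,d}(z,\cdot)$ satisfies the same growth bound as $\hat f_z$. By (A2) we obtain $\|Y^m_{n+1}\|_{L^{2p\theta}}\le(1+\fC/N)\|Y^m_n\|_{L^{2p\theta}}+2\fC^2D$, and likewise for $X$. This, or Definition~\ref{def:types} if $\iota=0$, gives
\begin{equation}\label{eq:moments}
\|X^m_n\|_{L^{2p\theta}}+\|Y^m_n\|_{L^{2p\theta}}\le cN^\iota D\qquad(0\le n\le N).
\end{equation}
The bound on the step error therefore yields
\[
\|Y^m_{n+1}-X^m_{n+1}\|_{L^{2p}}\le L_N\|Y^m_n-X^m_n\|_{L^{2p}}+c\,\delta N^{\iota-1}d^{\fd_4}(N^\iota D)^\theta .
\]
Hence $\|Y^m_N-X^m_N\|_{L^{2p}}\le c\,\delta(L_N)^NN^\iota d^{\fd_4}(N^\iota D)^\theta$. By (A5), \eqref{eq:moments}, and H\"older's inequality,
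\begin{align*}
\|g_{M_N,d}(Y_N)-\hat g_{M_N}(Y_N)\|_{L^p}&\le c\,\delta\,d^{\fd_5}(N^\iota D)^\theta,\\
\|\hat g_{M_N}(Y_N)-\hat g_{M_N}(X_N)\|_{L^p}&\le c\,\delta(L_N)^Nd^{\fd_4+\fd_6}N^\iota(N^\iota D)^{2\theta}.
\end{align*}
Together with (A1), this bounds $\|u_d-\hat g_{M_N}(X_N)\|_{L^p}$ by the right-hand side of \eqref{eq:error}. The same bound then holds in $L^p(\nu_d)$ for some fixed $\omega\in\Omega$.

Starting from $\fI_d$ and applying (A6) $N$ times, we realize the maps $x\mapsto X^m_N(\omega)$ by networks in $\fN_{d,\delta}$. They have a common architecture and at most $2\fC N^{\fn_1+1}d^{\fd_3}\delta^{-\fe}$ parameters each. Now (A7) provides $\Psi$. This proves Proposition~\ref{prop:error}.
\end{proof}

\begin{cor}\label{cor:upper}
Every scheme satisfies $\Cost(d,\eps)\le c\,d^c\exp(c\,\cN(d,\eps))$ for some $c$. Every scheme of type $\iota$ satisfies $\Cost(d,\eps)\le cK_\iota(d,\eps)$ for some $c$.
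\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
In Proposition~\ref{prop:error} take $N=\lceil(2\fC)^{1/\fn_0}\cN(d,\eps)\rceil$ and $\delta=\eps/(2c(L_N)^N\Gamma_\iota(N,d))$. This gives $\Cost(d,\eps)=O((L_N)^{\fe N}K_\iota(d,\eps))$. For a scheme of type $\iota$ we may take $L_N=1+\fC/N$, so that $(L_N)^N\le e^{\fC}$. For a general scheme we take $\iota=1$ and $L_N=\fC$, and we use $1/\eps\le\cN(d,\eps)^{\fn_0}$.
\end{proof}

Corollary~\ref{cor:upper} and \eqref{eq:K} establish item (i) of Theorems~\ref{thm:unstable} and~\ref{thm:main}.

\begin{remark}\label{rem:pde}
The Monte Carlo Euler scheme in the proof of \cite[Theorem~4.5]{GJS} is of type $0$. That proof obtains the Lipschitz constant $1+\kappa T/N$ and the factor $T/N$ in the step error before discarding them. The moment bounds follow from Gronwall's inequality, since the drift and its approximations are bounded by $\kappa(D+\|x\|)$. Thus Theorem~\ref{thm:main}(i) with $\iota=0$ can take the place of \cite[Theorem~2.3]{GJS} there.
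\end{remark}

\section{Artificial neural network (ANN) calculus for tables}\label{sec:calculus}

From now on all networks are rectified. Lemma~\ref{lem:comp} reduces (A6) to a size bound. Lemmas~\ref{lem:table} and~\ref{lem:hard} are versions of the known fact that about $\sqrt n$ parameters are sufficient, and in general necessary, to store $n$ bits (cf.\ \cite{BMM,Yar17,Yar18}).

\subsection{Compositions of ANNs}

We use freely that $t=t_+-(-t)_+$ and $\max\{s,t\}=s+(t-s)_+$. Thus a real number can be carried through a layer by two neurons. Moreover, every function formed from affine functions by finitely many linear combinations, maxima, and minima is the realization of a network. Hidden layers can be widened, and further ones appended, without changing the realization.

The composition $\Psi\bullet\Phi$ is obtained by merging the last affine map of $\Phi$ with the first one of $\Psi$, as in \cite[Definition~3.4]{GJS}. Its hidden widths are those of $\Phi$ followed by those of $\Psi$. In all our examples $\fI_d$ is the identity map without hidden layers, and $\fN_{d,\delta}$ consists of all compositions
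\begin{equation}\label{eq:closure}
\mathbf f^{N^{(n)},d}_{\delta,z_n}\bullet\dots\bullet\mathbf f^{N^{(1)},d}_{\delta,z_1}\bullet\fI_d,\qquad n\ge0,\quad N^{(i)}\in\N,\quad z_i\in\R^d .
\end{equation}

\begin{lemma}\label{lem:comp}
Let $\fd_3\ge2$ and $\fC\ge2$. Assume that every $\mathbf f^{N,d}_{\delta,z}$ has at most $\fC N^{\fn_1}d^{\fd_3}\delta^{-\fe}$ parameters, a last hidden layer of width at most $d$, and an architecture which does not depend on $z$. Then (A6) holds for the sets \eqref{eq:closure}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We have $\cP(\fI_d)=d(d+1)\le2d^2$. Take $\phi_z=\mathbf f^{N,d}_{\delta,z}\bullet\Phi$. The merged affine map has at most $d$ inputs, so it has no more parameters than the first layer of $\mathbf f^{N,d}_{\delta,z}$. Hence $\cP(\phi_z)\le\cP(\Phi)+\cP(\mathbf f^{N,d}_{\delta,z})$. The condition on $\cD(\phi_z)$ follows from the description of the hidden widths above.
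\end{proof}

\subsection{ANN representations of tables}

Let $\B=\{-1,1\}$. For $a\in\R^k$ let $\mu(a)=\min_i|a_i|$, and let $\sgn a\in\B^k$ be the vector of signs, where $\sgn0=1$. We extend every $V\colon\B^k\to[0,1]$ to $\R^k$ by
\begin{equation}\label{eq:ext}
\widetilde V(a)=\min\{V(\sgn a),\sigma(\mu(a)-1)\}=\max_{b\in\B^k}\min\big\{V(b),\sigma(\min\nolimits_ib_ia_i-1)\big\}.
\end{equation}
The function $\widetilde V$ is $1$-Lipschitz with respect to $|\cdot|_\infty$, and $\widetilde V(a)=V(\sgn a)$ if $\mu(a)\ge2$.

\begin{lemma}\label{lem:table}
Let $k,G\in\N$ and $V\colon\B^k\to[0,1]\cap G^{-1}\Z$. Then $\widetilde V$ is realized by a network of width $O(k)$ and depth $O(2^{k/2}\ln(2G))$, with absolute constants.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $I=2^{\lceil k/2\rceil}$ and $\Lambda(t)=(1-|t|)_+$. Reading the two halves of $b\in\B^k$ as binary numbers gives an injective affine map $b\mapsto(i,i')\in\{0,\dots,I-1\}^2$.

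First let $G=1$. Write $V_{i,i'}=V(b)$, put $V_{i,i'}=0$ for unused pairs, and let $W_i=\sum_{l<I}3^{-l}V_{i,l}$. From $(i,i')$ compute
\[
\xi_0=\sum_{l<I}W_l\,\Lambda(i-l)=W_i,\qquad o_l=\sigma(2\xi_l-1),\qquad \xi_{l+1}=3(\xi_l-o_l).
\]
By induction, $\xi_l=\sum_{l\le r<I}3^{l-r}V_{i,r}\in V_{i,l}+[0,1/2)$ and $o_l=V_{i,l}$. Therefore
\[
V(b)=\sum_{l<I}(o_l+\Lambda(i'-l)-1)_+ .
\]
If both sums are accumulated term by term, this computation takes $O(I)$ layers of bounded width. For general $G$ we treat the binary digits of $GV$ one after another and accumulate the results.

Finally, we apply this network to the coordinatewise truncation of $a$ to $[-1,1]^k$, which equals $\sgn a$ if $\mu(a)\ge1$. We apply $\sigma$ to the result and take the minimum with $\sigma(\mu(a)-1)$. This needs $O(k)$ further layers of width $O(k)$ and yields $\widetilde V(a)$ for all $a\in\R^k$.
\end{proof}

\subsection{Lower bounds for tables}

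We use the following result of Goldberg and Jerrum \cite{GJ}; see \cite[Theorem~8.7]{AB}. There is an absolute constant $C_1$ such that, for every rectified architecture with scalar output and at most $W$ parameters, the sets $\{\cR(\Psi)>1/2\}$ obtained from all real weights form a class of VC dimension at most $C_1W^2$.

\begin{lemma}\label{lem:hard}
There is an absolute constant $c_0>0$ such that every nonempty finite set $E\subseteq\R^k$ carries a function $T\colon E\to\{0,1\}$ with the following property. If $d\ge k$, $r>0$, $A\colon\R^k\to\R^d$ is affine, and a network $\Psi$ with $\cR(\Psi)\in C(\R^d,\R)$ satisfies
\[
\frac1{|E|}\sum_{b\in E}\big|rT(b)-(\cR(\Psi))(A(b))\big|\le\frac r{16},
\]
then $\cP(\Psi)\ge c_0|E|^{1/2}$. We call such a function $T$ \emph{hard}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Absorbing $A$ and $1/r$ into $\Psi$ does not increase $\cP(\Psi)$. So we may assume $d=k$, $A=\mathrm{id}$, and $r=1$. Let $n=|E|$ and $W=c_0\sqrt n$, and let $\mathsf h$ be the binary entropy function.

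The hidden widths of a network with at most $W$ parameters have sum at most $W$. Hence there are at most $2^W$ relevant architectures. By the VC bound and Sauer's lemma, thresholding these networks at $1/2$ produces at most $2^{W+\mathsf h(C_1c_0^2)n}\le2^{n/4}$ Boolean functions on $E$, provided that $c_0$ is small enough. A Hamming ball of radius $n/8$ has at most $2^{\mathsf h(1/8)n}\le2^{0.55n}$ elements. Thus some $T$ differs from each of these functions at more than $n/8$ points. Each such point contributes an error of at least $1/2$. This proves Lemma~\ref{lem:hard}.
\end{proof}

\section{Monte Carlo schemes without stability}\label{sec:unstable}

In this section we complete the proof of Theorem~\ref{thm:unstable}. Proposition~\ref{prop:amplify} shows that approximations of exponential size already suffice to produce a scheme. The first step of the scheme writes down an exponentially small copy of the answer, and the other steps magnify it. Throughout the section we assume the hypotheses of Theorem~\ref{thm:unstable}, we let $\nu_d$ be uniform on $[-1,1]^d$, and we put $\gamma=\min\{1,\fe\}\ln L$.

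\begin{prop}\label{prop:amplify}
Let $u_d\in C(\R^d,\R)$, $d\in\N$, and $C>0$. Assume that for all $N,d\in\N$ a network with at most $Cd^2e^{\gamma N}$ parameters realizes an $e^{\gamma(N-1)}$-Lipschitz function $h_{N,d}\colon\R^d\to[0,1]$ with $\|u_d-h_{N,d}\|_{L^p(\nu_d)}\le Cd^{\fd_0}N^{-\fn_0}$. Then the $u_d$ are the targets of a rectified scheme with $L$-Lipschitz steps.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:amplify}]
Let $\mathbf e_1$ be the first unit vector. Take $M_N=1$, $Z^1_0=\mathbf e_1$, $Z^1_n=0$ for $n\ge1$, and
\begin{equation}\label{eq:amplify}
f_{N,d}(z,x)=\big[\sigma(z_1)L^{1-N}h_{N,d}(x)+(1-\sigma(z_1))\,\sigma(Lx_1)\big]\mathbf e_1 .
\end{equation}
Let $g_{M,d}=\hat g_M$ be the mean of the first coordinates of the $M$ arguments. Then (A2), (A5), and (A7) hold. The step is a convex combination of a $1$-Lipschitz map and an $L$-Lipschitz map, which gives (A4). For $1\le n\le N$ we have $Y^1_n=L^{n-N}h_{N,d}(x)\mathbf e_1$, which gives (A1).

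If $\delta<L^{1-N}$, let $\hat f_z=f_{N,d}(z,\cdot)$. Otherwise let $\hat f_z$ be given by \eqref{eq:amplify} without its first summand. In both cases the error is at most $\delta$ and $\|\hat f_z\|\le1$, so (A3) holds.

The bracket in \eqref{eq:amplify} is nonnegative. We can therefore realize $\hat f_z$ with a last hidden layer of width $1$ and an architecture independent of $z$. In the second case this needs $O(d)$ parameters. In the first case we carry $x_1$ along the network for $h_{N,d}$ and need $O(d^2e^{\gamma N})$ parameters. This is $O(d^2\delta^{-\fe})$, because $\delta^{-\fe}\ge L^{\fe(N-1)}\ge e^{\gamma(N-1)}$. Lemma~\ref{lem:comp} gives (A6) for sufficiently large $\fC$. This proves Proposition~\ref{prop:amplify}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Item (i) is contained in Corollary~\ref{cor:upper}.

For item (ii) let $N_0=\lceil\cN(d,\eps_d)\rceil$ and $n=\lfloor e^{\gamma(N_0-1)}\rfloor$. Choose a hard function $T$ on $\{1,\dots,n\}\subseteq\R$ and put
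\[
u_d(x)=\eps_d\sum_{i=1}^nT(i)\,\big(1-|n(x_1+1)-(2i-1)|\big)_+ .
\]
This function takes values in $[0,\eps_d]$, is $n$-Lipschitz, and is realized with $O(d+n)$ parameters. For $N<N_0$ we have $\eps_d\le d^{\fd_0}N^{-\fn_0}$. Thus Proposition~\ref{prop:amplify} applies with $h_{N,d}=0$ for $N<N_0$ and $h_{N,d}=u_d$ for $N\ge N_0$.

Under $\nu_d$ we can write $n(x_1+1)=2i-1+\xi$, where $i\in\{1,\dots,n\}$ and $\xi\in[-1,1]$ are independent and uniform. Then $u_d(x)=\eps_d(1-|\xi|)T(i)$. Suppose that $\Psi$ has error at most $\eps_d/64$ in $L^p(\nu_d)$, and hence in $L^1(\nu_d)$. Then there are $\xi,x_2,\dots,x_d$ with $|\xi|\le1/2$ for which the mean error over $i$ is at most $\eps_d/32$. Lemma~\ref{lem:hard} with $r=\eps_d(1-|\xi|)$ gives $\cP(\Psi)\ge c_0\sqrt n$. Since $n\ge\frac12e^{\gamma(\cN(d,\eps_d)-1)}$, item (ii) follows.

For item (iii) divide $[-1,1]^d$ into $G^d$ equal cubes, where $G=\lceil\sqrt d\,N^{\fn_0}\rceil$. Let
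\[
h(x)=\sigma\Big(\min_y\big[u_d(y)+\sqrt d\,|x-y|_\infty\big]\Big),
\]
where $y$ ranges over their centres. Then $u_d\le h\le u_d+2N^{-\fn_0}$ on $[-1,1]^d$. The function $h$ is $\sqrt d$-Lipschitz and is realized with width $O(d)$ and depth $O(dG^d)$. If $C_2$ is large and $N\ge C_2d^2$, then $\ln(dG^d)=O(\sqrt N\ln N)$ is at most $\gamma(N-1)$, and we take $h_{N,d}=h$. If $N<C_2d^2$, we take $h_{N,d}=0$. Its error is at most $1\le C_2^{\fn_0}d^{\fd_0}N^{-\fn_0}$. Proposition~\ref{prop:amplify} now gives item (iii). This proves Theorem~\ref{thm:unstable}.
\end{proof}

\section{Lower bounds for stable Monte Carlo schemes}\label{sec:stable}

In this section we show that the bound $K_\iota$ of Corollary~\ref{cor:upper} is attained, up to a power of $\ln d$, along any prescribed sequence of accuracies in a wide range. Theorem~\ref{thm:main} follows from this in Subsection~\ref{sub:end}.

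\begin{theorem}\label{thm:lower}
Let $\fd_3\ge2$, $\iota\in\{0,1\}$, and $\lambda_d=\lceil(\ln d)^3\rceil$. Let $(\eps_d)_{d\in\N}$ satisfy $d^{-\ln d}\le\eps_d\le\lambda_d^{-2}$ for all large $d$. Then there exist $c>0$ and a rectified scheme of type $\iota$ such that for all large $d$ it holds that
\[
\Cost(d,\eps_d/32)\ge c\,\lambda_d^{-3}K_\iota(d,\eps_d).
\]
The scheme has the additional properties listed at the end of Theorem~\ref{thm:main}(ii).
\end{theorem}

\subsection{Construction of the scheme}

Let $M_N=64N^{\lceil2\fn_2+2\rceil}$. For the finitely many $d$ which are too small for the estimates below, we let $\nu_d$ be uniform on $[-1,1]^d$. For these $d$ we let all targets, outputs, and random vectors be zero, and we let all steps and step networks be the identity. This is admissible for large $\fC$. From now on $d$ is large, and we write $\eps=\eps_d$ and $\lambda=\lambda_d$.

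\paragraph{Parameters.}
Let $N_0=\lceil\cN(d,\eps)\rceil\ge4$ and $R=N_0^\iota D$, and put
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{d^{\fd_6}R^\theta},\qquad
\delta_f=\frac{\eta}{d^{\fd_4}N_0^\iota R^\theta},\qquad
\delta_g=\frac{\eps}{d^{\fd_5}R^\theta}.
\end{equation}
Then $\eta\le\eps\le\lambda^{-2}$, and $\delta_*=\min\{\delta_f,\delta_g\}$ equals $\eps/\Gamma_\iota(N_0,d)$. The budgets for one step and for the whole scheme are
\[
S=N_0^{\fn_1}d^{\fd_3}\delta_*^{-\fe}\ge d^2,\qquad B=N_0^{\fn_2+1}S\ge K_\iota(d,\eps).
\]
Let $N_1=\lceil B\rceil$ if $\fe>0$ and $\delta_f\le\delta_g$, and let $N_1=N_0$ otherwise. We call $N$ \emph{small} if $N<N_0$, \emph{critical} if $N_0\le N<N_1$, and \emph{large} if $N\ge N_1$. For small $N$ the answer $0$ will be accurate enough, and for large $N$ the output can afford to store the target. The code is needed for critical $N$. If such $N$ exist, then $\fe>0$ and $\delta_*=\delta_f$.

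Put
\[
k_1=\lfloor2\log_2(S/\lambda^3)\rfloor,\qquad k_2=\lfloor2(\fn_2+1)\log_2N_0\rfloor,\qquad k_3=k_2+4,
\]
and $k=k_1+k_2+k_3$. These numbers are positive and satisfy
\begin{equation}\label{eq:sizes}
2^{k_1/2}\le\frac S{\lambda^3},\qquad \frac B{2\lambda^3}\le2^{(k_1+k_2)/2}\le\frac B{\lambda^3}.
\end{equation}
Since $\ln(1/\eps)\le(\ln d)^2$, we also have
\begin{equation}\label{eq:logs}
k+\ln N_1+\ln(1/\delta_*)=O((\ln d)^2)=o(\lambda).
\end{equation}
We may therefore assume that all widths of order $O(k)$ below are at most $\lambda$, and that $\lambda\ge8$ and $\lambda^3\le d$.

\paragraph{The table and the code.}
Fix a hard function $T\colon\B^{k_1}\times\B^{k_2}\to\{0,1\}$. Let $J=2^{k_2}$, and call the $2^J$ functions $w\colon\B^{k_2}\to\{0,1\}$ \emph{messages}. There are codewords $c_w\colon\B^{k_3}\to\{0,1\}$ such that
\begin{equation}\label{eq:code}
\tfrac14\le2^{-k_3}\,\big|\{b\in\B^{k_3}\colon c_w(b)\ne c_{w'}(b)\}\big|\le\tfrac34\qquad(w\ne w').
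\end{equation}
Indeed, choose them independently and uniformly. They have length $16J$. By Hoeffding's inequality a given pair violates \eqref{eq:code} with probability at most $2e^{-2J}$, and there are fewer than $4^J/2$ pairs. After adding one fixed word modulo $2$ to all codewords, we may assume that the message $w\equiv1$ has the codeword $0$. We encode every row of $T$ and obtain the table
\[
H\colon\B^{k_1}\times\B^{k_3}\to\{0,1\},\qquad H(b,b')=c_{T(b,\cdot)}(b').
\]

\paragraph{Coordinates, measure, and target.}
We write points of $\R^d$ as
\[
x=[t,v,a,j,s,x'']=(Dt,\ \eta v,\ \lambda^{-2}a,\ \lambda^{-2}j,\ \lambda^{-2}s,\ x''),
\]
with $t,v\in\R$, $a\in\R^{k_1}$, $j\in\R^{k_2}$, $s\in\R^{k_3}$. The coordinate $t$ is a clock and $v$ is an accumulator. The signs of $a$ and $j$ select an entry of $T$, and $s$ records a position in a codeword. For $N\in\Z$ define the penalty
\[
\pi_N(x)=\max\big\{\sigma(3-\mu(a,j)),\ \sigma(8\iota|t-N|-1)\big\}.
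\]
It is $\lambda^2$-Lipschitz in $x$, and
\begin{equation}\label{eq:plateau}
\pi_N(x)<1\quad\Longleftrightarrow\quad\mu(a,j)>2\ \text{ and }\ \iota|t-N|<1/4 .
\end{equation}
The target is
\[
u_d(x)=\eps\big(\widetilde T(a,j)-16\pi_0(x)\big)_+ .
\]
Let $\nu_d$ be uniform on $[-1,1]^d$ if $\rho\ge1/2$, and uniform on $[-1/\lambda,1/\lambda]^\lambda\times[-1/d,1/d]^{d-\lambda}$ otherwise. In both cases $\|x\|\le D$ and $|t|\le1/8$ almost surely, and $\mu(a,j)<3$ has probability at most $3k/\lambda$. Hence
\begin{equation}\label{eq:mass}
\nu_d(\pi_0=0)\ge1/2 .
\end{equation}

\paragraph{Steps and random vectors.}
If $N$ is not critical, let $f_{N,d}(z,x)=[t+\iota,v,a,j,0,0]$ and $Z^m_n=0$.

If $N$ is critical, let $Q_N$ be the power of two in $(N/4,N/2]$ and define the gate
\[
\chi_N(t)=\sigma\big(\tfrac32+2\iota(t-N+Q_N)\big).
\]
For $\iota=0$ we have $\chi_N\equiv1$. For $\iota=1$, $i\in\Z$, and $|t-i|\le1/4$ we have
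\begin{equation}\label{eq:gate}
\chi_N(t)=\mathbf 1_{\{i\ge N-Q_N\}}.
\end{equation}
For $\zeta\in[-2,2]^{k_3}$ put
\begin{equation}\label{eq:step}
F_{N,\zeta}(x)=\Big[t+\iota,\ v+Q_N^{-1}\min\{\chi_N(t),\widetilde H(a,\zeta)\},\ a,\ j,\ \zeta,\ 0\Big].
\end{equation}
Let $\zeta(z)$ consist of the first $k_3$ coordinates of $\lambda^2z$, each truncated to $[-2,2]$, and let $f_{N,d}(z,x)=F_{N,\zeta(z)}(x)$. Take independent uniform random vectors $U_1,\dots,U_{M_N}$ in $\B^{k_3}$. Put $Z^m_n=0$ for $n<N-Q_N$ and $Z^m_n=(2\lambda^{-2}U_m,0)$ for $n\ge N-Q_N$. Then $\|Z^m_n\|\le1$, so (A2) holds.

\paragraph{Outputs.}
The sequence $(M_N)$ is injective, so we can define $g_{M,d}$ in terms of $N$ when $M=M_N$. Let $g_{M,d}=0$ if $N$ is small or if $M$ is not of this form. The coordinates of an argument $y_m$ are denoted by $t_m,v_m,a_m,j_m,s_m$. For large $N$ let
\begin{equation}\label{eq:direct}
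g_{M,d}(y)=\frac\eps M\sum_{m=1}^M\big(\widetilde T(a_m,j_m)-16\pi_N(y_m)\big)_+ .
\end{equation}
For critical $N$, a message $w$, and $\tau\in\R$ define the nonnegative loss
\begin{equation}\label{eq:loss}
\ell(x;w,\tau)=\pi_N(x)+\min\big\{\sigma(2-4\iota|t-N|),\ 1-\widetilde w(j)+|v-\widetilde{c_w}(s)-\tau|\big\},
\end{equation}
and let
\begin{equation}\label{eq:erm}
g_{M,d}(y)=\eps\Big(1-16\min_{w,\tau}\frac1M\sum_{m=1}^M\ell(y_m;w,\tau)\Big)_+ .
\end{equation}
The output \eqref{eq:erm} does not depend on $T$. All outputs are symmetric in $y_1,\dots,y_M$.

For fixed $y$ and $w$, the sum in \eqref{eq:erm} is concave in $\tau$ between consecutive points of the set $\{v_m-\widetilde{c_w}(s_m)\colon m\le M\}$. It does not decrease as $\tau$ moves away from the convex hull of this set. Hence the minimum over $\tau$ is attained in this set. In particular, \eqref{eq:erm} involves only finitely many minima and maxima, and every $g_{M,d}$ is the realization of a network. Definition~\ref{def:scheme} does not restrict the size of this network.

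\subsection{Regularity of the steps and the outputs}

The purpose of the clock is to move the trajectories to a region where the polynomial weights in (A3) and (A5) are large. For $N\ge N_0$ we have
\begin{equation}\label{eq:far}
R^\theta\le4^\theta(D^\theta+\|x\|^\theta)
\end{equation}
whenever $\iota|t-N|<1/2$, and also whenever $N$ is critical and $\chi_N(t)>0$. For $\iota=0$ this holds since $R=D$. For $\iota=1$ either condition implies $t\ge N/4$, and so $\|x\|\ge R/4$.

\begin{lemma}\label{lem:steps}
There are step networks for which (A3), (A4), (A6), and the conditions for type $\iota$ hold with a constant $\fC$ independent of $d$. Each of them has a first hidden layer of width $\lambda+1$, and all its other hidden layers have width $\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:steps}]
Apart from the increment of $v$, every step is a coordinate projection followed by a translation. In the original coordinates the increment has Lipschitz constant at most $\eta\lambda^2/Q_N\le4/N$. So the steps are $(1+4/N)$-Lipschitz.

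If $N$ is not critical, let $\hat f_z=f_{N,d}(z,\cdot)$. If $N$ is critical, let
\begin{equation}\label{eq:q}
q=\lceil\log_2(N_1/\delta)\rceil,
\end{equation}
and let $\zeta'$ be $\zeta(z)$ with each coordinate rounded down to $2^{-q}\Z$. For $\delta<\delta_f$ let $\hat f_z=F_{N,\zeta'}$. For $\delta\ge\delta_f$ let $\hat f_z$ be $F_{N,\zeta'}$ without the increment of $v$. These maps are Borel measurable in $z$.

Rounding changes the step by at most $(\eta+\sqrt{k_3}\lambda^{-2})2^{-q}\le2\delta/N$. Omitting the increment changes it only where $\chi_N(t)>0$. By \eqref{eq:param} and \eqref{eq:far}, the change there is at most
\[
\frac{4\eta}N=\frac{4\delta_fd^{\fd_4}N_0^\iota R^\theta}N\le4^{\theta+1}\delta N^{\iota-1}d^{\fd_4}(D^\theta+\|x\|^\theta).
\]
This is the step error required for type $\iota$. Moreover, $\|\hat f_z(x)\|\le\|x\|+3D$, so (A3) holds. If $\iota=0$, the clock does not move, and $\|X^m_n\|,\|Y^m_n\|\le\|x\|+4\eta+1$ for $n\le N$. This gives the moment bounds for type $0$.

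It remains to count parameters. A step without the increment needs one hidden layer, which we take of width $\lambda+1$. It has $O(d\lambda)=O(d^2)$ parameters. For a step with the increment, \eqref{eq:ext} gives
\[
\widetilde H(a,\zeta')=\min\{\sigma(\mu(\zeta')-1),\widetilde V(a)\},\qquad V=H(\cdot,\sgn\zeta').
\]
So for fixed $z$ only a table with $2^{k_1}$ entries is needed. By Lemma~\ref{lem:table}, width $O(k)$ and depth $O(2^{k_1/2})$ suffice. We pad the network to the stated widths and to a depth independent of $z$. By \eqref{eq:sizes} it has $O(d\lambda+\lambda^22^{k_1/2})=O(S)$ parameters. The increment is present only if $N\ge N_0$ and $\delta<\delta_f=\delta_*$, and then $S\le N^{\fn_1}d^{\fd_3}\delta^{-\fe}$. Lemma~\ref{lem:comp} gives (A6). This proves Lemma~\ref{lem:steps}.
\end{proof}

We now fix the output networks. Let $\hat g_M=0$ if $M=M_N$ with $N$ large and $\delta\ge\delta_g$. In all other cases let $\hat g_M=g_{M,d}$.

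\begin{lemma}\label{lem:outputs}
Condition (A5) holds with a constant $\fC$ independent of $d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:outputs}]
Each summand in \eqref{eq:direct} lies in $[0,1]$ and vanishes unless \eqref{eq:far} holds at $y_m$. Since $\eps=\delta_gd^{\fd_5}R^\theta$, this gives the first inequality in (A5) in the only case where $\hat g_M\ne g_{M,d}$. The summands are $17\lambda^2$-Lipschitz and $\eps\lambda^2\le1$. This gives the second inequality for large $N$.

Let $N$ be critical. The second term of \eqref{eq:loss} has Lipschitz constant at most $2\lambda^2+1/\eta\le3/\eta$ in $x$. It vanishes unless \eqref{eq:far} holds at $x$. As $\eps/\eta=d^{\fd_6}R^\theta$, we obtain for all $x,x',w,\tau$ that
\[
\eps\,|\ell(x;w,\tau)-\ell(x';w,\tau)|\le\big(1+3\cdot4^\theta d^{\fd_6}(D^\theta+\|x\|^\theta+\|x'\|^\theta)\big)\|x-x'\|.
\]
The bound is uniform in $w$ and $\tau$. Averaging over the samples and taking the minimum gives the second inequality in (A5) for \eqref{eq:erm}.
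\end{proof}

\subsection{Error analysis for the scheme}

The next two proofs use the following description of \eqref{eq:erm}. Let $N$ be critical and $M=M_N$. Suppose that $y_1,\dots,y_M$ have the same coordinates $t,a,j$, and let $\pi$ be the common value of $\pi_N(y_m)$. If $\pi=1$, then $g_{M,d}(y)=0$. If $\pi<1$, then by \eqref{eq:plateau} the first entry of the minimum in \eqref{eq:loss} equals $1$, and $\widetilde w(j)=w(\sgn j)$. Messages with $w(\sgn j)=0$ then have the maximal loss $\pi+1$. Hence
\begin{equation}\label{eq:Delta}
\begin{gathered}
g_{M,d}(y)=\eps(1-16\Delta-16\pi)_+,\\
\Delta=\min_{w\colon w(\sgn j)=1}\ \min_{\tau\in\R}\ \frac1M\sum_{m=1}^M\sigma\big(|v_m-\widetilde{c_w}(s_m)-\tau|\big).
\end{gathered}
\end{equation}
The number $\Delta$ does not change if the same constant is added to all $v_m$.

\begin{lemma}\label{lem:conv}
Condition (A1) holds with a constant $\fC$ independent of $d$.
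\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
For small $N$ the error is at most $\eps\le d^{\fd_0}N^{-\fn_0}$. For every $N$ the end points $Y^m_N$ have the coordinates $t+\iota N$, $a$, $j$, so that $\pi_N(Y^m_N)=\pi_0(x)$. For large $N$ the output \eqref{eq:direct} therefore equals $u_d(x)$.

Let $N$ be critical, write $M=M_N$, and fix $x\in\R^d$. If $\pi_0(x)=1$, the output and the target both vanish. Otherwise let $w^*=T(\sgn a,\cdot)$. The first $N-Q_N$ steps leave $v$ unchanged, since $\widetilde H(a,0)=0$. By \eqref{eq:plateau} and \eqref{eq:gate}, each of the last $Q_N$ steps adds $c_{w^*}(U_m)/Q_N$. Thus
\[
Y^m_N=[t+\iota N,\ v+c_{w^*}(U_m),\ a,\ j,\ 2U_m,\ 0],
\]
and \eqref{eq:Delta} holds with
\[
\Delta=\min_{w\colon w(\sgn j)=1}\ \min_{\tau\in\R}\ \frac1M\sum_{m=1}^M\sigma\big(|c_{w^*}(U_m)-c_w(U_m)-\tau|\big).
\]
If $w^*(\sgn j)=1$, then $\Delta=0$ and the output equals $u_d(x)$.

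If $w^*(\sgn j)=0$, then $u_d(x)=0$, and only messages $w\ne w^*$ take part in the minimum. Consider the event that, for every $w\ne w^*$, the words $c_w$ and $c_{w^*}$ agree on at least $M/8$ samples and differ on at least $M/8$ samples. We have $J\le M/64$. By \eqref{eq:code} and Hoeffding's inequality, the event fails with probability at most
\[
2^{J+1}e^{-M/32}\le2e^{-M/64}\le2e^{-N}.
\]
If $|\tau|\le1/2$, each sample on which the words differ contributes at least $1/2$. If $|\tau|>1/2$, each sample on which they agree does so. On the event we thus have $\Delta\ge1/16$, and the output is $0$.

Output and target lie in $[0,1]$. Consequently the $L^p$-error is at most $(2e^{-N})^{1/p}=O(N^{-\fn_0})$. This proves Lemma~\ref{lem:conv}.
\end{proof}

\subsection{ANN representations of the assembled scheme}

Condition (A7) asks for an exact representation on all of $\R^d$, for all tuples from \eqref{eq:closure}. Evaluating the samples one by one would be too expensive. Instead we show that the assembled function is always determined by one table with short entries.

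\begin{lemma}\label{lem:assemble}
Condition (A7) holds with a constant $\fC$ independent of $d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:assemble}]
Throughout this proof let $M=M_N$, let $\Phi_1,\dots,\Phi_M\in\fN_{d,\delta}$ have equal architectures, and let $y_m=(\cR(\Phi_m))(x)$. We show that $x\mapsto\hat g_M(y)$ is realized with $O(N^{\fn}d^{\fd_3}\delta^{-\fe})$ parameters. This is clear if $\hat g_M=0$.

By Lemma~\ref{lem:steps}, the number of steps in a composition \eqref{eq:closure} equals its number of hidden layers of width $\lambda+1$. So all $\Phi_m$ consist of the same number $n$ of steps. Hence the $y_m$ have the common coordinates $t+\iota n$, $a$, $j$, and $\pi_N(y_m)=\pi_{N-n}(x)$. In each of the three remaining cases we find $G\in\N$ and $V\colon\B^{k_1+k_2}\to[0,1]\cap G^{-1}\Z$ with
\begin{equation}\label{eq:table}
\hat g_M(y)=\eps\big(\widetilde V(a,j)-16\pi_{N-n}(x)\big)_+\qquad(x\in\R^d).
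\end{equation}
Both sides vanish if $\pi_{N-n}(x)=1$, so only points with $\pi_{N-n}(x)<1$ have to be considered. By Lemma~\ref{lem:table} and \eqref{eq:sizes}, the number of parameters needed for the right-hand side is
\begin{equation}\label{eq:count}
O\big(d\lambda+\lambda^2k+\lambda^22^{(k_1+k_2)/2}\ln(2G)\big)=O\big(d^2+B\lambda^{-1}\ln(2G)\big).
\end{equation}

\emph{Case 1: $N$ is large and $\delta<\delta_g$.} By \eqref{eq:direct} we can take $V=T$ and $G=1$, so \eqref{eq:count} is $O(B)$. We claim that $B\le N^{\fn}d^{\fd_3}\delta^{-\fe}$. If $\fe>0$ and $\delta_f\le\delta_g$, this follows from $N\ge N_1\ge B$ and $\fn\ge1$. Otherwise $\fe=0$ or $\delta<\delta_g=\delta_*$, and it follows from $N\ge N_0$.

\emph{Case 2: $N$ is critical, and $n=0$ or $\delta\ge\delta_f$.} No step changes $v$, so all $v_m$ are equal. The message $w\equiv1$ has the codeword $0$ and gives $\Delta=0$ in \eqref{eq:Delta}. Thus $V\equiv1$, no table is needed, and $O(d\lambda+\lambda^2k)=O(d^2)$ parameters suffice.

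\emph{Case 3: $N$ is critical, $n\ge1$, and $\delta<\delta_f=\delta_*$.} The number $q$ in \eqref{eq:q} is the same for all critical steps occurring in the $\Phi_m$. Every step overwrites $s$. Therefore $s_m\in2^{-q}\Z^{k_3}$ does not depend on $x$, and $\widetilde{c_w}(s_m)\in2^{-q}\Z$ by \eqref{eq:ext}.

Let $\pi_{N-n}(x)<1$. By \eqref{eq:plateau} and \eqref{eq:gate}, every gate which is evaluated in some $\Phi_m$ has the value $0$ or $1$, and this value is the same for all such $x$. Since $\mu(a)>2$, every value $\widetilde H(a,\zeta')$ depends on $x$ only through $\sgn a$ and lies in $2^{-q}\Z$. For critical $N'$ the number $Q_{N'}$ is a power of two which is at most $2^q$. Hence $v_m-v$ depends only on $\sgn a$ and lies in $4^{-q}\Z$.

It follows that $\Delta$ depends only on $\sgn(a,j)$. The minimum over $\tau$ is attained at one of the points $v_m-\widetilde{c_w}(s_m)$, so $\Delta\in(4^qM)^{-1}\Z$. By \eqref{eq:Delta}, the identity \eqref{eq:table} holds with $V=(1-16\Delta)_+$ and $G=4^qM$. From $N<N_1$, \eqref{eq:logs}, \eqref{eq:q}, and $\fe>0$ we obtain
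\[
\ln(2G)=O\big(\lambda+\ln(\delta_*/\delta)\big)=O\big(\lambda(\delta_*/\delta)^{\fe}\big).
\]
Thus \eqref{eq:count} is $O(B(\delta_*/\delta)^{\fe})=O(N_0^{\fn}d^{\fd_3}\delta^{-\fe})$. As $N\ge N_0$, this proves Lemma~\ref{lem:assemble}.
\end{proof}

\subsection{Optimality of the exponents}\label{sub:end}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction and Lemmas~\ref{lem:steps}--\ref{lem:assemble} give a rectified scheme of type $\iota$ with the stated additional properties. Let $\Psi$ have error at most $\eps/32$ in $L^p(\nu_d)$, and hence in $L^1(\nu_d)$.

For $x\in\R^d$ and $b\in\B^{k_1+k_2}$, let $A_x(b)$ be the point obtained from $x$ by replacing the signs of the coordinates $(a,j)$ by $b$. The map $A_x$ extends to an affine map on $\R^{k_1+k_2}$. Both $\nu_d$ and $\pi_0$ are invariant under these sign changes. By \eqref{eq:mass} there is therefore a point $x$ with $\pi_0(x)=0$ for which the mean error over the points $A_x(b)$ is at most $\eps/16$. At these points $u_d(A_x(b))=\eps T(b)$. Lemma~\ref{lem:hard} and \eqref{eq:sizes} give
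\[
\cP(\Psi)\ge c_0\,2^{(k_1+k_2)/2}\ge\frac{c_0B}{2\lambda^3}\ge\frac{c_0}{2\lambda^3}K_\iota(d,\eps).
\]
This proves Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (i) was proved in Section~\ref{sec:upper}, and it gives the implication from right to left in item (ii). For the converse, apply Theorem~\ref{thm:lower} with $\eps_d=\lambda_d^{-2}$ for large odd $d$ and $\eps_d=d^{-\ln d}$ for large even $d$. Suppose that the resulting scheme satisfies $\Cost(d,\eps)=O(d^\beta\eps^{-\alpha})$. Then \eqref{eq:K} shows that
\[
\max\{d^{\beta_\iota},\eps_d^{-\alpha_\iota}\}=O\big(\lambda_d^3\,d^\beta\eps_d^{-\alpha}\big)\qquad(d\to\infty).
\]
Along odd $d$, both $\ln\lambda_d$ and $\ln(1/\eps_d)$ are $o(\ln d)$, and so $\beta\ge\beta_\iota$. Along even $d$, both $\ln\lambda_d$ and $\ln d$ are $o(\ln(1/\eps_d))$, and so $\alpha\ge\alpha_\iota$. This proves Theorem~\ref{thm:main}.
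\end{proof}

\end{document}
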